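\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Derivation of the Stationary Variance of\\ Shuffled Gradient Methods via Characteristic Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domingo-Enrich (2022) used power spectral densities to compute the stationary variance of stochastic gradient descent (SGD), SGD with momentum and stochastic Nesterov acceleration in an additive noise model. He treated sampling with replacement, random reshuffling and shuffle-once, and found that the leading terms decrease in this order. We give a short proof from one quadratic identity and geometric series. The exact formulas hold for every stable stepsize, and the ordering holds for the variances themselves throughout an explicit range of stepsizes. We also correct two of the original approximations, which are valid only as upper bounds: to leading order, random reshuffling has twice the variance of shuffle-once.
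\end{abstract}

\section{Introduction}\label{sec:intro}

Let $x^\star$ be a minimizer of the finite sum
\[
f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad x\in\R^d,\quad n\ge2 .
\]
Given a stepsize $\gamma>0$, a momentum weight $\alpha\in[0,1)$ and indices $(i_k)_k$, \textit{SGD with momentum} (SGDM) and the \textit{stochastic Nesterov's accelerated gradient} method (SNAG) are, respectively,
\begin{align*}
x_{k+1}&=x_k+\alpha(x_k-x_{k-1})-\gamma\nabla f_{i_k}(x_k),\\
x_{k+1}&=x_k+\alpha(x_k-x_{k-1})-\gamma\nabla f_{i_k}\big(x_k+\alpha(x_k-x_{k-1})\big).
\end{align*}
Both become SGD at $\alpha=0$. Under sampling \textit{with replacement} (WR), the indices are independent and uniform. Under \textit{random reshuffling} (RR), each epoch of $n$ steps follows a fresh uniform permutation. Under \textit{shuffle-once} (SO), all epochs follow the same uniform permutation.

Most comparisons of these schemes go through convergence bounds \citep{safran,mishchenko}. \citet{de} computed the stationary variance itself in the \textit{zero-th order noise model}, where $\nabla f_j(x)$ is replaced by
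\begin{equation}\label{eq:model}
A(x-x^\star)+y_j,\qquad A=\nabla^2f(x^\star)\succ0,\quad y_j=\nabla f_j(x^\star).
\end{equation}
His main result, spread over Sections 3--5 of that paper, has three parts: exact expressions for all nine combinations of algorithm and sampling scheme, approximations for small stepsizes, and the ordering $\SO<\RR<\WR$ of the leading terms. The proof defines spectral densities as tempered distributions and evaluates a trigonometric integral for each momentum method. It then compares a sum with that integral for SO, and splits the frequency range for RR. We reprove all three parts without these steps.

\textbf{Our approach.} Along an eigenvector of $A$, the error $e_k$ obeys a second-order recurrence with characteristic roots $a$ and $b$. The sequences $e_k-be_{k-1}$ and $e_k-ae_{k-1}$ obey first-order recurrences, like plain SGD, so their second moments are geometric sums. In the identity
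\begin{equation}\label{eq:key}
a(e_k-be_{k-1})^2-b(e_k-ae_{k-1})^2=(a-b)(e_k^2-ab\,e_{k-1}^2)
\end{equation}
the cross terms have cancelled. Taking expectations therefore gives the stationary variance, however the noise is correlated in time. The answer is a divided difference of a function $\Phi$ that depends only on the sampling scheme. The approximations for RR and SO come from the value $\Phi(1)$, and the ordering comes from the mean value theorem.

\textbf{Contributions.} We work in the model \eqref{eq:model} and write $\Sigma=\frac1n\sum_jy_jy_j^\top$.
\begin{itemize}[leftmargin=6mm,itemsep=1pt,topsep=2pt]
\item We obtain the nine exact expressions from a single formula (Theorem~\ref{thm:main} and Propositions~\ref{prop:wr}--\ref{prop:rr}). It allows real, complex and repeated roots, and assumes no relation between $A$ and $\Sigma$. Appendix~\ref{app:spectral} converts it to the forms printed by \citet{de}.
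\item We recover the approximation of order $\gamma/(1-\alpha)$ for WR. For fixed $\alpha$, in the original regime $n\gg1$, $n\gamma\|A\|\ll1-\alpha$, we prove that the variances under SO and RR are asymptotic to
\[
\frac{n+1}{12}\cdot\frac{\gamma^2\Tr\Sigma}{(1-\alpha)^2}
\qquad\text{and}\qquad
\frac{n+1}{6}\cdot\frac{\gamma^2\Tr\Sigma}{(1-\alpha)^2}.
\]
These differ from Propositions 2 and 3 of \citet{de}, which are false as equalities and so cannot be proved as printed. The arguments given there bound the variance from above, and we prove those upper bounds too, with smaller constants (Remarks~\ref{rem:so} and~\ref{rem:rr}).
\item We prove the ordering for the exact variances, for every $n\ge2$, whenever $\gamma\|A\|<1$ and the roots are real (Proposition~\ref{prop:order}).
\end{itemize}

\textbf{Further related work.} The closest later work is that of \citet{kuhn}. They obtain the exact variance of SGDM-RR from a $2\times2$ covariance equation with an additional iterate--noise correlation term, and their approximation for flat directions already has the coefficient $n/6$. Identity \eqref{eq:key} removes the need for both the matrix equation and the correlation term, and it covers SO and SNAG at the same time. Steady-state formulas for RR without momentum appear in \citet{ying} and \citet{shawa}, and \citet{shawb} analyze a model problem with momentum. The variance under independent noise is well known \citep{gitman,mohammadi,wu}.

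Our ingredients are classical. \citet{flammarion} study momentum methods through the roots of a common second-order recurrence. The autocovariance of a second-order autoregression is a combination of two geometric sequences \citep[Section 3.3]{brockwell}, and Theorem~\ref{thm:main} could also be deduced from that fact. \citet{froseth} uses the same decomposition to reduce variance ratios to the first-order case. What we add is the direct route through \eqref{eq:key} and the product forms of $\Phi$, which make the approximations and the ordering short. We are not aware of an earlier proof of Proposition~\ref{prop:order}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_1,\dots,\lambda_d$. We write $G_m(t)=1+t+\dots+t^{m-1}$. All constants in $O(\cdot)$ are absolute.

\textbf{The noise sequence.} As in \citet{de}, time runs over $\Z$ and the epoch boundaries are shifted by an independent uniform offset. This makes $(i_k)_k$ stationary, and amounts to averaging the variance over the positions in an epoch. Since $\sum_jy_j=0$, the noise $y_{i_k}$ is centered. For two distinct positions in one uniform permutation $\pi$, we have the standard identity
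\begin{equation}\label{eq:pair}
\E\big[y_{\pi(1)}y_{\pi(2)}^\top\big]=\frac1{n(n-1)}\sum_{j\ne l}y_jy_l^\top=-\frac{\Sigma}{n-1}.
\end{equation}
Hence in each scheme $\E[y_{i_0}y_{i_k}^\top]=r(k)\Sigma$, for an even scalar sequence $r$ with $|r(k)|\le r(0)=1$. We encode the scheme in the function
\begin{equation}\label{eq:Phi}
\Phi(t)=\frac{t}{1-t^2}\sum_{k\in\Z}r(k)\,t^{|k|},\qquad t\in\mathbb C,\quad |t|<1 .
\end{equation}

\textbf{The scalar recurrence.} Fix an eigenpair $(u,\lambda)$. Put $h=\gamma\lambda$, and set $\beta=\alpha$ for SGDM and $\beta=\alpha(1-h)$ for SNAG. For both methods, $e_k=u^\top(x_k-x^\star)$ and $w_k=-\gamma u^\top y_{i_k}$ satisfy
\begin{equation}\label{eq:rec}
e_{k+1}=(1+\beta-h)e_k-\beta e_{k-1}+w_k .
\end{equation}
Factor $p(z)=z^2-(1+\beta-h)z+\beta$ as $(z-a)(z-b)$. Then
\begin{equation}\label{eq:roots}
\begin{gathered}
ab=\beta,\qquad(1-a)(1-b)=h,\qquad(1+a)(1+b)=2+2\beta-h,\\
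(a-b)^2=(1-\beta)^2-h(2+2\beta-h).
\end{gathered}
\end{equation}
We assume throughout that the recurrence is \textit{stable} for each eigenvalue, meaning $|a|,|b|<1$. This holds if $|\beta|<1$ and $h<2+2\beta$, and in particular if $h\le1$. Indeed, nonreal roots have squared modulus $\beta$. Real roots are not separated by $1$ or by $-1$, because $p(\pm1)>0$, and then $|ab|<1$ places both in $(-1,1)$.

The following theorem, proved in Appendix~\ref{app:main}, covers all nine cases.

\begin{theorem}\label{thm:main}
The stationary iterates have mean $x^\star$, and
\begin{equation}\label{eq:main}
\Tr[\Var(x_k)]=\gamma^2\sum_{i=1}^d(u_i^\top\Sigma u_i)\,V(\lambda_i),
\qquad
V(\lambda)=\frac1{1-\beta}\cdot\frac{\Phi(a)-\Phi(b)}{a-b}.
\end{equation}
When $a=b$, the last quotient is read as $\Phi'(a)$.
\end{theorem}

It remains to write down $\Phi$ for each scheme. From now on we fix $\lambda$ and omit it from $V$.

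\section{Variance under sampling with replacement}\label{sec:wr}

\textbf{Noise correlations.} Independence gives $r(k)=0$ for $k\ne0$, so $\Phi_\WR(t)=t/(1-t^2)$.

\textbf{Formula for the variance.} The divided difference of $\Phi_\WR$ is $(1+ab)/((1-a^2)(1-b^2))$. Substituting \eqref{eq:roots} gives the first claim below.

\begin{proposition}\label{prop:wr}
For SGD, SGDM and SNAG with replacement,
\[
V_\WR=\frac{1+\beta}{(1-\beta)\,h\,(2+2\beta-h)}.
\]
If $h\le1$, then $\displaystyle V_\WR=\frac{1+O(h/(1-\alpha))}{2(1-\alpha)h}$.
\end{proposition}

For the second claim, write $2(1-\alpha)hV_\WR=\frac{1-\alpha}{1-\beta}\big(1-\frac h{2+2\beta}\big)^{-1}$. Since $0\le\alpha-\beta\le h$, the first factor lies in $[1-\frac h{1-\alpha},1]$. The second lies in $[1,1+h]$. Thus the leading term of the variance is $\sum_i\gamma(u_i^\top\Sigma u_i)/(2(1-\alpha)\lambda_i)$. This is equation (13) of \citet{de}, with the remainder improved from order $\gamma^{3/2}$ to order $\gamma^2$.

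\section{Variance under Shuffle-Once}\label{sec:so}

\textbf{Noise correlations.} By \eqref{eq:pair}, $r(k)=1$ if $n$ divides $k$, and $r(k)=-1/(n-1)$ otherwise. Let $K$ be the distance between two distinct positions chosen uniformly in an epoch:
\[
\Pr(K=k)=\frac{2(n-k)}{n(n-1)},\qquad 1\le k\le n-1 .
\]
Note that $\Pr(K=k)+\Pr(K=n-k)=2/(n-1)$. By periodicity of $r$,
\[
(1-t^n)\sum_{k\in\Z}r(k)t^{|k|}=1+t^n-\frac2{n-1}\sum_{k=1}^{n-1}t^k=\E\big[(1-t^K)(1-t^{n-K})\big].
\]

\textbf{Formula for the variance.} Cancelling the factors $1-t$, we get
\begin{equation}\label{eq:PhiSO}
\Phi_\SO(t)=\frac t{1-t^2}\,\E\bigg[(1-t^K)\frac{1-t^{n-K}}{1-t^n}\bigg]
=\frac t{1+t}\,\E\bigg[G_K(t)\frac{G_{n-K}(t)}{G_n(t)}\bigg].
\end{equation}
The last form extends continuously to $t=1$. Since $\sum_{k=1}^{n-1}k(n-k)=n(n^2-1)/6$,
\[
\Phi_\SO(1)=\frac{\E[K(n-K)]}{2n}=\frac1{2n(n-1)}\sum_{k=1}^{n-1}k(n-k)=\frac{n+1}{12}.
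\]
The approximations involve two parameters,
\[
\epsilon=\frac{nh}{1-\alpha},\qquad\eta=\frac1{n(1-\alpha)}.
\]
For fixed $\alpha$, both are small precisely when $n\gamma\lambda\ll1-\alpha$ and $n\gg1$.

\begin{proposition}\label{prop:so}
For SGD-SO, SGDM-SO and SNAG-SO, the variance is given by \eqref{eq:main} and \eqref{eq:PhiSO}. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item if $\epsilon,\eta\le1/4$, then $\displaystyle V_\SO=\frac{n+1}{12(1-\alpha)^2}\big(1+O(\epsilon+\eta)\big)$;
\item if $h<1$, then $\displaystyle V_\SO\le\frac{n+1}{12(1-\alpha)^2(1-h)}$, for all $n$ and $\alpha$.
\end{enumerate}
\end{proposition}

Part (i) is proved in Appendix~\ref{app:approx} and part (ii) in Appendix~\ref{app:spectral}.

\begin{remark}\label{rem:so}
Proposition 2 of \citet{de} gives $2n^2/(\pi^2(n-1)(1-\alpha)^2)$ as the leading term of $V_\SO$. By (ii), this is an upper bound whenever $h\le1/2$. By (i), it is asymptotically too large by the factor $24/\pi^2$. The original proof bounds a sum by an integral and afterwards treats the bound as an equality. The stated order $\Theta(\gamma^2n/(1-\alpha)^2)$ of the variance is correct, and (i) supplies the missing lower bound.
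\end{remark}

\section{Variance under Random Reshuffling}\label{sec:rr}

\textbf{Noise correlations.} For $k\ge1$, the times $0$ and $k$ share an epoch with probability $\max(n-k,0)/n$. Different epochs are independent, so \eqref{eq:pair} gives $r(k)=-\frac12\Pr(K=k)$.

\textbf{Formula for the variance.} It follows that
\begin{equation}\label{eq:PhiRR}
\Phi_\RR(t)=\frac t{1-t^2}\,\E[1-t^K]=\frac t{1+t}\,\E[G_K(t)],
\qquad\Phi_\RR(1)=\frac{\E[K]}2=\frac{n+1}6 .
\end{equation}

\begin{proposition}\label{prop:rr}
For SGD-RR, SGDM-RR and SNAG-RR, the variance is given by \eqref{eq:main} and \eqref{eq:PhiRR}. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item if $\epsilon,\eta\le1/4$, then $\displaystyle V_\RR=\frac{n+1}{6(1-\alpha)^2}\big(1+O(\epsilon+\eta)\big)$;
\item if $h<1$, then $\displaystyle V_\RR\le\frac{n+1}{6(1-\alpha)^2(1-h)}$, for all $n$ and $\alpha$.
\end{enumerate}
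\end{proposition}

The proof is shared with Proposition~\ref{prop:so}.

\begin{remark}\label{rem:rr}
Proposition 3 of \citet{de} gives $n^{2+\delta}/(\pi^2(n-1)(1-\alpha)^2)$ as the leading term of $V_\RR$, for arbitrary $\delta\in(0,1)$, with an error in the numerator that includes $O(n^{2-\delta})$. The corresponding upper bound follows from (ii), because for $h\le1/6$,
\[
(1-\alpha)^2V_\RR\le\frac{n+1}5<\frac{2n^2}{\pi^2(n-1)}\le\frac{n^{2+\delta}+n^{2-\delta}}{\pi^2(n-1)}.
\]
By (i), equality fails. RR and SO have the same order in $n$, and their ratio tends to $2$ as $\epsilon,\eta\to0$. This explains the factor of about two in the experiments of that paper.
\end{remark}

\textbf{Comparison of the three schemes.} Passing from $\Phi_\WR$ to $\Phi_\RR$ inserts the factor $1-t^K$, and passing on to $\Phi_\SO$ inserts $G_{n-K}(t)/G_n(t)$. On $(0,1)$ both factors are decreasing and lie between $0$ and $1$. This yields the ordering, as shown in Appendix~\ref{app:approx}.

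\begin{proposition}\label{prop:order}
If $h<1$ and the roots $a,b$ are real, then for every $n\ge2$,
\[
V_\SO<V_\RR<V_\WR .
\]
In particular, when $\Sigma\ne0$, the stationary variances are strictly ordered in this way for SGD if $\gamma\|A\|<1$, and for SGDM and SNAG if $\gamma\|A\|\le(1-\alpha)^2/4$.
\end{proposition}

Some restriction on the stepsize is necessary. For SGD with $n=2$ we have $V_\RR=hV_\WR$ and $V_\SO=V_\RR/(2-h)$, so the order is reversed for $1<h<2$.

\section{Numerical comparison}\label{sec:num}

As $\gamma\to0$ with $n$ and $\alpha$ fixed, the roots tend to $1$ and $\alpha$. For RR and SO, Theorem~\ref{thm:main} then gives
\begin{equation}\label{eq:limit}
\lim_{\gamma\to0}\frac{\Tr[\Var(x_k)]}{\gamma^2}=\frac{\Phi(1)-\Phi(\alpha)}{(1-\alpha)^2}\,\Tr\Sigma .
\end{equation}
The term $\Phi(\alpha)$ is the source of the error $\eta$ above. We ran no new experiments, but Table~\ref{tab} compares \eqref{eq:limit} with published values for $n=10$, where the large-$n$ approximations fail for the momentum methods.

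\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{RR}&\multicolumn{2}{c}{SO}\\
$\alpha$&From \eqref{eq:limit}&Reported&From \eqref{eq:limit}&Reported\\
\midrule
$0$&$2.538\cdot10^{-11}$&$2.5374\cdot10^{-11}$&$1.269\cdot10^{-11}$&$1.2688\cdot10^{-11}$\\
$0.8$&$2.439\cdot10^{-10}$&$2.4386\cdot10^{-10}$&$2.620\cdot10^{-11}$&$2.6210\cdot10^{-11}$\\
$0.9$&$5.533\cdot10^{-10}$&$5.5325\cdot10^{-10}$&$2.540\cdot10^{-11}$&$2.5407\cdot10^{-11}$\\
\bottomrule
\end{tabular}
\caption{Stationary variance of SGDM for $n=10$, $\gamma=2\cdot10^{-4}$ and $\Tr\Sigma=3.4603\cdot10^{-4}$. The reported values are from the ``Theory'' columns in Appendix G of \citet{de}.}
\label{tab}
\end{table}

Table 1 of that paper also confirms Remark~\ref{rem:so}. There $n=1000$, $\gamma=5\cdot10^{-4}$ and $\Tr\Sigma\approx0.0102$, and the exact variance of SGD-SO is reported as $2.1278\cdot10^{-7}$. Our leading term is $2.1\cdot10^{-7}$, while the original one is $5.2\cdot10^{-7}$.

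\begin{thebibliography}{99}\small

\bibitem[Brockwell and Davis(1991)]{brockwell}
P.~J. Brockwell and R.~A. Davis. \textit{Time Series: Theory and Methods}. Springer, second edition, 1991.

\bibitem[Domingo-Enrich(2022)]{de}
C.~Domingo-Enrich. Computing the variance of shuffling stochastic gradient algorithms via power spectral density analysis. arXiv:2206.00632, 2022.

\bibitem[Flammarion and Bach(2015)]{flammarion}
N.~Flammarion and F.~Bach. From averaging to acceleration, there is only a step-size. In \textit{Conference on Learning Theory}, 2015. arXiv:1504.01577.

\bibitem[Fr{\o}seth(2026)]{froseth}
A.~G. Fr{\o}seth. A spectral generalisation of the variance ratio: Eigenstructure of long-horizon portfolio covariance and a multi-memory factor model of U.S. equity returns. arXiv:2607.03858, 2026.

\bibitem[Gitman et~al.(2019)]{gitman}
I.~Gitman, H.~Lang, P.~Zhang, and L.~Xiao. Understanding the role of momentum in stochastic gradient methods. In \textit{Advances in Neural Information Processing Systems}, 2019.

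\bibitem[K\"uhn and Rosenow(2023)]{kuhn}
M.~K\"uhn and B.~Rosenow. Anti-correlated noise in epoch-based stochastic gradient descent: Implications for weight variances in flat directions. arXiv:2306.05300, 2023; revised 2025.

\bibitem[Mishchenko et~al.(2020)]{mishchenko}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \textit{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Mohammadi et~al.(2021)]{mohammadi}
H.~Mohammadi, M.~Razaviyayn, and M.~R. Jovanovi\'c. Robustness of accelerated first-order algorithms for strongly convex optimization problems. \textit{IEEE Transactions on Automatic Control}, 66(6), 2021.

\bibitem[Safran and Shamir(2020)]{safran}
I.~Safran and O.~Shamir. How good is SGD with random shuffling? In \textit{Conference on Learning Theory}, 2020.

\bibitem[Shaw and Whalley(2025a)]{shawa}
L.~Shaw and P.~A. Whalley. Random reshuffling for stochastic gradient Langevin dynamics. arXiv:2501.16055, 2025.

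\bibitem[Shaw and Whalley(2025b)]{shawb}
L.~Shaw and P.~A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

\bibitem[Wu(2026)]{wu}
W.~B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.

\bibitem[Ying et~al.(2018)]{ying}
B.~Ying, K.~Yuan, S.~Vlaski, and A.~H. Sayed. Stochastic learning under random reshuffling with constant step-sizes. arXiv:1803.07964, 2018.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:prelim}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The noise is bounded, so for $|a|,|b|,|t|<1$ the series
\begin{equation}\label{eq:series}
e_k=\sum_{j,l\ge0}a^jb^l\,w_{k-1-j-l},\qquad v_k(t)=\sum_{j\ge0}t^j\,w_{k-1-j}
\end{equation}
converge absolutely and define bounded, centered, stationary sequences. They satisfy
\[
e_k-be_{k-1}=v_k(a),\qquad e_k-ae_{k-1}=v_k(b).
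\]
The relation $v_{k+1}(a)=av_k(a)+w_k$ now says that $e$ solves \eqref{eq:rec}. The difference of two solutions decays geometrically, so $e$ is the only stationary solution, and every trajectory approaches it.

Let $c=\gamma^2u^\top\Sigma u$, so that $\E[w_jw_l]=c\,r(j-l)$. Since $j+l=|j-l|+2\min(j,l)$,
\[
t\,\E[v_k(t)^2]=c\,t\sum_{j,l\ge0}t^{j+l}r(j-l)=\frac{c\,t}{1-t^2}\sum_{m\in\Z}r(m)t^{|m|}=c\,\Phi(t).
\]
For complex $t$, the square here is the algebraic square. Take expectations in \eqref{eq:key} and use $\E[e_{k-1}^2]=\E[e_k^2]$ to get
\[
c\,\big(\Phi(a)-\Phi(b)\big)=(a-b)(1-ab)\,\E[e_k^2].
\]
As $ab=\beta$, this gives $\E[e_k^2]=cV(\lambda)$ when $a\ne b$. The case $a=b$ follows by letting $b\to a$, since the series \eqref{eq:series} is continuous in $b$, uniformly over the noise. Summing over the eigenvectors proves \eqref{eq:main}.
\end{proof}

\section{Proofs of Sections~\ref{sec:so} and~\ref{sec:rr}}\label{app:approx}

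In both proofs $h<1$, so that $\beta\ge0$ and, by \eqref{eq:roots},
\begin{equation}\label{eq:gap}
1-\alpha\le1-\beta\le1-\alpha+h,\qquad(1-\beta)^2-4h\le(a-b)^2\le(1-\beta)^2 .
\end{equation}
The roots are therefore real if $h\le(1-\alpha)^2/4$. For SGD they are $1-h$ and $0$. Since $ab\ge0$ and $a+b>0$, real roots can be labelled so that $0\le b\le a<1$ and $a>0$.

\begin{proof}[Proof of Propositions~\ref{prop:so}(i) and~\ref{prop:rr}(i)]
Let $\Phi$ be $\Phi_\SO$ or $\Phi_\RR$. We have $h=\epsilon\eta(1-\alpha)^2\le(1-\alpha)^2/16$. So the roots are real, and \eqref{eq:gap} gives
\[
(1-\beta)(a-b)=(1-\alpha)^2\big(1+O(\epsilon\eta)\big).
\]
Next, $1-b^2\ge1-ab\ge1-\alpha$. Together with the first forms in \eqref{eq:PhiSO} and \eqref{eq:PhiRR}, and with \eqref{eq:roots}, this yields
\[
0\le\Phi(b)\le\frac b{1-b^2}\le n\eta\le12\eta\,\Phi(1),
\qquad
1-a=\frac{h(1+b)}{1-b^2}\le\frac{2\epsilon}n .
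\]
By Bernoulli's inequality, $1\ge a^j\ge1-2\epsilon\ge1/2$ for $0\le j\le n$. Hence $a/(1+a)$ and each $G_m(a)$ with $1\le m\le n$ lie between $1-2\epsilon$ and $1$ times their values at $a=1$. The second forms in \eqref{eq:PhiSO} and \eqref{eq:PhiRR} then give $\Phi(a)=\Phi(1)(1+O(\epsilon))$. Substituting in \eqref{eq:main},
\[
V=\frac{\Phi(1)}{(1-\alpha)^2}\big(1+O(\epsilon+\eta)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
By \eqref{eq:main} and the mean value theorem, it suffices to show that
\[
\Phi_\WR-\Phi_\RR=\frac t{1-t^2}\,\E[t^K]
\qquad\text{and}\qquad
\Phi_\RR-\Phi_\SO=\frac t{1+t}\,\E\bigg[G_K\Big(1-\frac{G_{n-K}}{G_n}\Big)\bigg]
\]
have positive derivatives on $(0,1)$. Each prefactor is positive with positive derivative. For $1\le m<n$, the ratio
\[
\frac{G_n(t)}{G_m(t)}=1+\frac{G_{n-m}(t)}{t^{-1}+\dots+t^{-m}}
\]
exceeds $1$ and increases with $t$. So both expectations are positive and increasing, and the product rule finishes the proof.
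\end{proof}

\section{The original formulas and the uniform upper bounds}\label{app:spectral}

\textbf{The formula with radicals.} For real roots $a>b$, the quantities $\rho_\pm$ of \citet{de} are $(1-\beta\pm(a-b))^2/h^2$, for SGDM and SNAG alike. By \eqref{eq:roots}, $\sqrt{\rho_+}=\frac{1+a}{1-a}$ and $\sqrt{\rho_-}=\frac{1+b}{1-b}$. Since $\frac{1+t}{1-t}-\frac{1-t}{1+t}=4\Phi_\WR(t)$, formula \eqref{eq:main} reads
\[
V_\WR=\frac{\sqrt{\rho_+}-1/\sqrt{\rho_+}-\sqrt{\rho_-}+1/\sqrt{\rho_-}}{4(1-\beta)(a-b)}.
\]
This is equation (11) and the exact formula of Corollary 1 there.

\textbf{The spectral formulas.} In each scheme $r(k)=\int z^k\,d\nu(z)$ for a probability measure $\nu$ on the unit circle. For WR, $\nu$ is uniform. For SO, it is uniform on the $n$-th roots of unity other than $1$. For RR, its density with respect to the uniform measure is
\[
\frac{n^2-|G_n(z)|^2}{n(n-1)},\qquad\text{because}\qquad|G_n(z)|^2=\sum_{|k|<n}(n-|k|)z^k .
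\]
This density is the function $r_n$ of the original paper, as $|G_n|^2=|G_{n-1}|^2+\sum_{|k|<n}z^k$.

Write \eqref{eq:series} as $e_k=\sum_{m\ge0}g_mw_{k-1-m}$. The coefficients $g_m$ are real and absolutely summable, with $\sum_mg_mz^{-m}=z^2/p(z)$. Since $V$ does not depend on $\Sigma$, we may take $c>0$ in $\E[e_k^2]=cV$. Expanding the square gives
\begin{equation}\label{eq:spectral}
V=\sum_{j,l\ge0}g_jg_l\,r(j-l)=\int\frac{d\nu(z)}{|p(z)|^2}.
\end{equation}
The three choices of $\nu$ give equations (7)--(8), (15)--(16) and (19) of \citet{de}.

\begin{proof}[Proof of Propositions~\ref{prop:so}(ii) and~\ref{prop:rr}(ii)]
For $|z|=1$ put $q=|1-z|^2$. The real part of $p(z)/z$ is $h-(1+\beta)q/2$, and the square of its imaginary part is $(1-\beta)^2(q-q^2/4)$. Since $0\le\beta\le\alpha$ and $0\le1-\sqrt\beta\le1-\beta$,
\[
|p(z)|^2=\big(h-\sqrt\beta\,q\big)^2+\big((1-\beta)^2-(1-\sqrt\beta)^2h\big)q\ \ge\ (1-h)(1-\alpha)^2q .
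\]
Comparing \eqref{eq:main} with \eqref{eq:spectral} for SGD, with roots $t\in(0,1)$ and $0$, shows that
\[
\Phi(t)=\int\frac{t\,d\nu}{|z-t|^2}=\int\frac{d\nu}{q+(1-t)^2/t}.
\]
By monotone convergence as $t\uparrow1$, we get $\int q^{-1}d\nu=\Phi(1)$. Hence \eqref{eq:spectral} gives $V\le\Phi(1)/((1-h)(1-\alpha)^2)$.
\end{proof}

\begin{remark}
The statement labelled Theorem 1 in \citet{de} is the textbook filtering rule for spectral densities, which serves there as a tool. We did not need it, but for completeness here is the standard proof. Let $\xi$ be a wide-sense stationary vector process, and suppose that $R_\xi(k)=\E[\xi_0\xi_k^\top]$ and the matrices $H_k$ are absolutely summable. The series $x_k=\sum_jH_j\xi_{k-j}$ converges in $L^2$. So $x$ has constant mean, and $\E[x_mx_{m+k}^\top]=\sum_{j,l}H_jR_\xi(k+j-l)H_l^\top=:R_x(k)$ for every $m$. For $|z|=1$, multiply by $z^{-k}=z^jz^{-(k+j-l)}z^{-l}$ and sum over $k$. The triple sum converges absolutely and factors as $S_x(z)=H(z^{-1})S_\xi(z)H(z)^\top$, where $S(z)=\sum_kR(k)z^{-k}$ and $H(z)=\sum_kH_kz^{-k}$.
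\end{remark}

\end{document}
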